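# Optimal nonsynchronous sampling for the correlation of diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether nonsynchronous observations of a two-dimensional diffusion can carry more information about its correlation $\rho$ than the same number of synchronous observations. The observer chooses each observation time, and the component to be observed, from the data already collected. When the variances are known, we find the exact maximum of the Fisher information over such schemes. Synchronous sampling is optimal if and only if $|\rho|\ge 1/\sqrt3$, and at $\rho=0$ the optimum exceeds it by about 25%. The maximum is attained by one explicit scheme that does not depend on the model. When the variances are unknown, synchronous sampling is never optimal. We also prove the local asymptotic mixed normality property for schemes of this kind.

## 1. Introduction

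Let $W$ be a two-dimensional standard Wiener process on a probability space $(\Omega,\mathcal F,P)$, and let $Y^{(\sigma)}$ solve
$$
dY_t=\mu(t,Y_t,\sigma)\,dt+b(t,Y_t,\sigma)\,dW_t,\qquad t\in[0,T],\tag{1.1}
$$
from a known point $Y_0$. The parameter $\sigma$ ranges over a bounded convex open set $\Lambda\subset\mathbb R^d$. Its true value is $\sigma_*$, and $Y=Y^{(\sigma_*)}$. We write $c=bb^\star$ and $\rho=c^{12}/\sqrt{c^{11}c^{22}}$, where $\star$ denotes transposition.

In high-frequency data, the components $Y^1$ and $Y^2$ are usually recorded at different times. Hayashi and Yoshida [8] gave a consistent estimator of the covariation in this situation, and Ogihara and Yoshida [17] developed quasi-likelihood inference. The limits of such inference are described by the following notion. Here $P_{\sigma,n}$ is the law of the data, and the number of observations is of order $n$.

**Definition 1.1.** The family $\{P_{\sigma,n}\}$ has the local asymptotic mixed normality (LAMN) property at $\sigma_*$, with information $\Gamma$, if there are statistics $\mathcal S_n,\Gamma_n$ such that, under $P_{\sigma_*,n}$,
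$$
\log\frac{dP_{\sigma_*+n^{-1/2}u,n}}{dP_{\sigma_*,n}}=u^\star\mathcal S_n-\frac12u^\star\Gamma_nu+o_p(1)\qquad(u\in\mathbb R^d),\tag{1.2}
$$
and $(\mathcal S_n,\Gamma_n)\to(\Gamma^{1/2}\mathcal N,\Gamma)$ in law. The matrix $\Gamma$ must be positive definite a.s., and $\mathcal N$ is a standard normal vector independent of $\Gamma$.

By the minimax theorem of Jeganathan [10], the risk of $\Gamma^{-1/2}\mathcal N$ bounds the local asymptotic risk of every estimator from below. Sampling schemes can therefore be compared through $\Gamma$. Dohnal [4] and Gobet [6] established the LAMN property for synchronous observations. Ogihara [13] established it for nonsynchronous observations at times independent of $Y$. Later work treats noise [14], long time horizons [15] and optimal tests [16].

In this literature nonsynchronicity is an obstacle. We ask whether it can be an advantage: *given a number of scalar observations, is it best to take them in synchronous pairs?*

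For the correlation, and for times independent of $Y$, the answer is yes. To see this, let $Y$ be a Brownian motion with unit variances, observed $N$ times in all. Let $I^i$ and $J^j$ be the observation intervals of the two components. The matrix $G_{ij}=|I^i\cap J^j|/\sqrt{|I^i||J^j|}$ of [13] has at most $N/2$ nonzero singular values $s_j$, and they lie in $(0,1]$. The normalized increments can be rotated into independent pairs with correlations $s_j\rho$, together with variables whose law does not involve $\rho$. The Fisher information is thus
$$
\sum_j\frac{s_j^2(1+s_j^2\rho^2)}{(1-s_j^2\rho^2)^2}\le Ng_0(\rho),\qquad g_0(\rho)=\frac{1+\rho^2}{2(1-\rho^2)^2},\tag{1.3}
$$
with equality for synchronous sampling.

The aim of this paper is to answer the question when the observer may use past data. Let $\zeta$ be a standard normal variable. Define $\kappa$, $\gamma$ and $g$ as functions of $\rho\in(-1,1)$ by
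$$
\kappa=\frac{2\rho^2}{1-\rho^2},\qquad \gamma=E(\zeta^2+\kappa-\gamma)^+,\qquad g(\rho)=\frac{\gamma}{1-\rho^2}.\tag{1.4}
$$
By monotonicity, the middle equation has a unique solution, which is continuous in $\kappa$. It gives $\gamma\ge1+\kappa-\gamma$, with equality exactly when $\gamma\le\kappa$. Hence $\gamma=(1+\kappa)/2$ for $\kappa\ge1$, and $\gamma>(1+\kappa)/2$ for $\kappa<1$. That is,
$$
g(\rho)=g_0(\rho)\quad\text{if }\rho^2\ge\tfrac13,\qquad g(\rho)>g_0(\rho)\quad\text{if }\rho^2<\tfrac13.\tag{1.5}
$$
We prove that $g(\rho)$ is the largest possible information per observation, both for Brownian motion and for the diffusion (1.1). The ratio $g/g_0$ is about $1.25$, $1.20$ and $1.08$ at $\rho=0$, $0.2$ and $0.4$. An optimal scheme observes $Y^1$ at rapidly increasing intervals, and observes $Y^2$ after a large normalized increment of $Y^1$.

Observation times chosen from past data go back to Genon-Catalot and Jacod [5], who studied the LAMN property and optimal sampling when the whole state is seen at each time. Javeed and Hooker [9] compute observation times by dynamic programming. Potiron and Mykland [18] study the Hayashi–Yoshida estimator at endogenous nonsynchronous times, which the observer does not choose. The idea of looking at one Gaussian variable only when another is large is known for independent pairs. Hadar and Shayevitz [7] use it to estimate a correlation under a communication constraint, starting from the conditional information $(\zeta^2+\kappa)/(1-\rho^2)$.

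The main difficulty here is the upper bound. A diffusion does not come in independent pairs: observation intervals may overlap in any pattern, and information left unused at one step can be collected later. We control this with a Bellman inequality for the parameter derivatives of the Kalman filter.

We also need a new proof of the LAMN property. The argument of [13] conditions on the observation times, and in our setting this changes the law of $Y$. We borrow from [13] the device of freezing the coefficients at previously observed values. We then compare the Hessians of the log-likelihoods for each fixed data set, and conclude by an argument of the type introduced by Sweeting [19].

Section 2 states the assumptions and main theorems. Section 3 collects results on a Gaussian approximation. Section 4 proves the LAMN property, and Section 5 proves the optimality results. Two Gaussian inequalities are proved in the Appendix.

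## 2. Main results

We denote by $C$ a positive constant, and by $n^{o(1)}$ a deterministic sequence that is $O(n^\delta)$ for every $\delta>0$. Both may change from line to line, and neither depends on $\sigma$ or on the data. We write $\epsilon_n$ for any sequence $n^{-1/2}n^{o(1)}$. For a vector $x$, let $x^{\otimes2}=xx^\star$. The density of $N(0,V)$ is $\varphi(\cdot\,;V)$. Symmetric matrices are ordered as quadratic forms. We put $\rho_t=\rho(t,Y_t,\sigma_*)$ and $\partial_\sigma\rho_t=(\partial_\sigma\rho)(t,Y_t,\sigma_*)$.

Let $U$ be a uniform random variable independent of $W$, used for randomization. A *scheme* produces times $0=t_0<t_1\le\dots\le t_N\le T$, labels $l_k\in\{1,2\}$ and observations
$$
X_k=Y^{l_k}_{t_k},\qquad 1\le k\le N,
$$
where the pairs $(t_k,l_k)$ are distinct. The decision to make a $k$th observation, and the pair $(t_k,l_k)$, are measurable functions of $(U,X_1,\dots,X_{k-1})$ that do not involve $\sigma$. The scheme is *synchronous* if $N$ is even and $t_{2j-1}=t_{2j}$ for all $j$. Schemes independent of $Y$ are those that use only $U$.

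We consider a sequence of schemes indexed by $n$. Let $P_{\sigma,n}$ be the law of $(U,X)$ when the $n$th scheme is applied to $Y^{(\sigma)}$, and let $\mathcal G_k$ be generated by $U,X_1,\dots,X_k$.

**[A1]** The functions $\mu$ and $b$ are smooth on $[0,\infty)\times\mathbb R^2\times\Lambda$ and bounded together with all their derivatives. The matrix $c$ is uniformly positive definite.

**[A2]** There is a sequence $\ell_n=n^{o(1)}$ such that the following hold for all values of the data.

1. $N\le Cn$.
2. The observation times of each component cut $[0,T]$ into intervals of length at most $\ell_n/n$.
3. At most $\ell_n$ consecutive labels are equal.

No lower bound on the spacings is imposed.

The information is defined through a conditionally Gaussian model. Let $\bar Y_k\in\mathbb R^2$ consist of the latest known value of each component after $k$ observations, and put
$$
\Delta_k=t_k-t_{k-1},\qquad c_k(\sigma)=c(t_{k-1},\bar Y_{k-1},\sigma).
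$$
Let $Q_{\sigma,n}$ be the law of the data when $Y_{t_k}-Y_{t_{k-1}}$ is instead drawn from $N(0,\Delta_kc_k(\sigma))$, given the past. Under $Q_{\sigma,n}$, the law of $X_k$ given $\mathcal G_{k-1}$ is a normal law $N(m_k(\sigma),v_k(\sigma))$, computed by the recursions (3.2) and (3.3) below. Set
$$
\mathcal I_k=\frac{(\partial_\sigma m_k)^{\otimes2}}{v_k}+\frac{(\partial_\sigma\log v_k)^{\otimes2}}2\bigg|_{\sigma=\sigma_*},\qquad \Gamma_n=\frac1n\sum_{k=1}^N\mathcal I_k.
$$

**[A3]** $\Gamma_n$ converges in $P$-probability to a random matrix $\Gamma$.

Our first theorem shows that $\Gamma_n$ is the information of the true model.

**Theorem 2.1.** *Assume [A1] and [A2]. Then (1.2) holds with the above $\Gamma_n$ and some statistics $\mathcal S_n$, and $(\mathcal S_n,\Gamma_n)$ is tight. If [A3] also holds, then $\mathcal S_n\to\Gamma^{1/2}\mathcal N$ stably in law, with $\mathcal N$ independent of $\mathcal F$. In particular, the LAMN property holds if $\Gamma$ is positive definite a.s.*

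For the upper bound, we suppose that the parameter enters $c$ only through the correlation.

**[C]** The functions $c^{11}$ and $c^{22}$ do not depend on $\sigma$.

**Theorem 2.2.**

1. *Let $Y$ be a Brownian motion with unit variances and correlation $\rho$. For any scheme with bounded $N$, the Fisher information about $\rho$ is at most $g(\rho)E[N]$.*
2. *Assume [A1], [A2] and [C]. Then for every $u\in\mathbb R^d$,*
$$
u^\star\Gamma_nu\le\frac1n\sum_{k=1}^Ng(\rho_{t_k})(u^\star\partial_\sigma\rho_{t_k})^2+o_p(1).
$$

We next define the *threshold scheme* associated with a continuous function $\theta:[-1,1]\to[0,\infty)$. Take integers $K=K_n\to\infty$ with $2\le K\le\log n$; the growth may be arbitrarily slow. Divide $[0,T]$ into $\lfloor nT/K^2\rfloor$ equal blocks. Let $Z_k$ be the increment of $Y^{l_k}$ since its previous observation, divided by the square root of the elapsed time.

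- A *cycle* starts at a time when both components are known. It observes $Y^1$ after successive waiting times $K^{j-K}/(2n)$, $j=1,\dots,K$. As soon as $Z_k^2\ge\hat c^{11}\theta(\hat\rho)$, or when $j=K$, it observes $Y^2$ at the same instant and ends.
- In each block, a new cycle is started as long as fewer than $K^2$ observations have been made in that block. After that, $Y^1$ and then $Y^2$ are observed at the end of the block. We call the resulting normalized increment of $Y$ the *closing increment*.
- The matrix $\hat c$ is the average of $\xi^{\otimes2}$ over the closing increments $\xi$ of the preceding $\lceil\sqrt n\rceil$ blocks. In the first $\lceil\sqrt n\rceil$ blocks it is the identity. The number $\hat\rho$ is the correlation of $\hat c$, taken to be $0$ if undefined.

A cycle lasts at most $1/n$ and uses at least two observations, so the cycles fit into their block. Each block contains between $K^2$ and $K^2+K+2$ observations. Hence [A2] holds, and
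$$
\frac1n\sum_{k=1}^N\delta_{t_k}\to dt\quad\text{weakly on }[0,T],\text{ in probability}.\tag{2.1}
$$
The scheme uses no knowledge of $\mu$, $b$ or $\sigma_*$. For $\theta\equiv0$ it is synchronous.

Put $p_0(a)=P(\zeta^2\ge a)$, $p_1(a)=E[\zeta^2;\zeta^2\ge a]$, $c'=c^{22}(1-\rho^2)$ and
$$
\alpha_1=\partial_\sigma\log c^{11},\qquad \alpha_2=\sqrt{c^{11}/c'}\;\partial_\sigma(c^{12}/c^{11}),\qquad \alpha_3=\partial_\sigma\log c'.
$$

**Theorem 2.3.** *Assume [A1]. The threshold scheme satisfies [A3] with*
$$
\Gamma=\int_0^T\frac{\frac12\alpha_1^{\otimes2}+p_1(\theta(\rho))\,\alpha_2^{\otimes2}+\frac12p_0(\theta(\rho))\,\alpha_3^{\otimes2}}{1+p_0(\theta(\rho))}(t,Y_t,\sigma_*)\,dt.\tag{2.2}
$$

Let $\theta_*(\rho)=\gamma-\kappa$ for $\rho^2<1/3$, and $\theta_*(\rho)=0$ otherwise. This function is continuous, and $\theta_*(0)\approx0.623$. The theorems combine to answer our question.

**Corollary 2.1.** *Assume [A1] and [C], and consider all sequences of schemes satisfying [A2], [A3] and (2.1). Each of them satisfies*
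$$
\Gamma\le\Gamma_{\rm opt}:=\int_0^Tg(\rho_t)(\partial_\sigma\rho_t)^{\otimes2}dt\quad\text{a.s.},
$$
*with equality for the threshold scheme with $\theta=\theta_*$. Each synchronous one has $\Gamma=\int_0^Tg_0(\rho_t)(\partial_\sigma\rho_t)^{\otimes2}dt$. This equals $\Gamma_{\rm opt}$ if and only if $|\rho_t|\ge1/\sqrt3$ for almost every $t$ with $\partial_\sigma\rho_t\ne0$.*

**Corollary 2.2.** *Let $Y$ be a Brownian motion whose whole covariance matrix is unknown. For every true value $\rho\in(-1,1)$, a threshold scheme with a sufficiently small constant $\theta>0$ has a strictly smaller asymptotic variance bound for $\rho$ than synchronous sampling.*

**Remark 2.1.** If only observations of $Y^2$ are costly, the gain is unbounded. Consider Brownian motion with unit variances. For times independent of $Y$, the argument for (1.3) gives information at most $2g_0(\rho)$ per observation of $Y^2$. With a constant threshold $\theta$, the asymptotic information per observation of $Y^2$ is $(p_1/p_0+\kappa)/(1-\rho^2)\ge\theta$.

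**Remark 2.2.** The smoothness, boundedness and mesh conditions in [A1] and [A2] are stronger than those of [13]. The assumption we remove is independence of the observation times. We do not determine the exact optimum when [C] fails.

## 3. Preliminary results

In Sections 3 and 4 we assume [A1] and [A2], and take $n$ large.

### 3.1. The Gaussian model

Let $\mathcal D=\{k\le N:\Delta_k>0\}$. For $k\in\mathcal D$, put
$$
\xi_k=\Delta_k^{-1/2}(Y_{t_k}-Y_{t_{k-1}}),\qquad \omega_k=\sqrt n\,(Y_{t_{k-1}}-\bar Y_{k-1}).
$$
Let $k^-$ be the last index before $k$ with label $l_k$, or $0$ if there is none. Then $k-k^-\le\ell_n+1$ and
$$
Z_k=\sum_{j\in\mathcal D,\ k^-<j\le k}\Big(\frac{\Delta_j}{t_k-t_{k^-}}\Big)^{1/2}\xi_j^{l_k}.
$$
Thus $Z=A\xi$, where $A$ has orthonormal rows. Similarly, $\omega=A'\xi$. The matrix $A'$ has entries bounded by $\ell_n^{1/2}$, and at most $\ell_n$ nonzero entries in each row and column. Hence
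$$
|Z|\le|\xi|,\qquad \|A'\|\le\ell_n^{3/2},\qquad |\omega_k|\le\ell_n^{3/2}\max_{j<k}|\xi_j|.\tag{3.1}
$$

In every model used below, $\xi_k$ has a conditional density that depends on the past only through $Y_{t_{k-1}}$ and $\mathcal G_{k-1}$. For the diffusion, this follows from the strong Markov property.

Fix $U$ and one of the finitely many values of $(N,(l_k),\mathcal D)$. On the corresponding event, the density of $(Y_{t_k})_{k\in\mathcal D}$ is the product of the transition densities. This event, the times and the vectors $\bar Y_k$ are all determined by $(U,X)$. The density of $X$ is therefore obtained by integrating the product over the unobserved coordinates, with these quantities held fixed. In other words, likelihoods are computed as if the realized design had been fixed in advance.

In particular, put $\mathbf c(\sigma)=\operatorname{diag}(c_k(\sigma))_{k\in\mathcal D}$ and $S=A\mathbf cA^\star$. Up to a term free of $\sigma$, the log-likelihood of $Q_{\sigma,n}$ is
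$$
H_n(\sigma)=-\tfrac12Z^\star S(\sigma)^{-1}Z-\tfrac12\log\det S(\sigma).
$$
The matrices $S$, $S^{-1}$ and their derivatives have bounded operator norms. Hence $|\partial_\sigma^jH_n|\le C(n+|Z|^2)$ for $j\le3$.

Under $Q_{\sigma,n}$ and given $\mathcal G_k$, the component of $Y_{t_k}$ with label different from $l_k$ has a law $N(\hat m_k,\hat v_k)$. Here $\hat v_k=0$ when both components are known, as they are for $k=0$. Define
$$
x_k=\frac{\partial_\sigma\hat m_k}{\sqrt{\hat v_k}},\qquad y_k=\partial_\sigma\log\hat v_k,\qquad \zeta_k=\frac{X_k-m_k}{\sqrt{v_k}},
$$
all evaluated at $\sigma_*$, with $x_k=y_k=0$ if $\hat v_k=0$. Under $Q=Q_{\sigma_*,n}$, the innovation $\zeta_k$ is standard normal given $\mathcal G_{k-1}$.

There are two kinds of step. We describe them with $Y^1_{t_{k-1}}$ known; the other case is symmetric.

A *repeat* observes a component that is known at time $t_{k-1}$, say $l_k=1$. Gaussian conditioning gives
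$$
\begin{aligned}
m_k&=Y^1_{t_{k-1}},& v_k&=c_k^{11}\Delta_k,\\
\hat m_k&=\hat m_{k-1}+\frac{c_k^{12}}{c_k^{11}}(X_k-m_k),\quad& \hat v_k&=\hat v_{k-1}+c_k'\Delta_k.
\end{aligned}\tag{3.2}
$$
If $\hat v_{k-1}=0$, then $\hat m_{k-1}$ is read here as the known value $Y^2_{t_{k-1}}$.

A *switch* observes the unknown component, so that $l_k=2$ and $\hat v_{k-1}>0$. Then
$$
\begin{aligned}
m_k&=\hat m_{k-1},& v_k&=\hat v_{k-1}+c_k^{22}\Delta_k,\\
\hat m_k&=Y^1_{t_{k-1}}+\frac{c_k^{12}\Delta_k}{v_k}(X_k-m_k),\quad& \hat v_k&=c_k^{11}\Delta_k-\frac{(c_k^{12}\Delta_k)^2}{v_k}.
\end{aligned}\tag{3.3}
$$
These recursions do not use [A2].

Let $\bar Z_k=1+\max_{j\le k}|Z_j|$, with $\bar Z_0=1$.

**Lemma 3.1.** *For $j=1,2$,*
$$
|\partial_\sigma^j\log v_k|+|y_k|\le C,\qquad \frac{|\partial_\sigma^jm_k|}{\sqrt{v_k}}\le n^{o(1)}\bar Z_{k-1},\qquad |x_k|\le n^{o(1)}\bar Z_k.
$$

*Proof.* We use the usual argument for inverses of band matrices [3]. Let $S_k$ be the upper left $k\times k$ block of $S$, and let $\Xi=S_k^{-1}$. The matrix $S_k$ has bandwidth at most $\ell_n$, and its spectrum lies in a fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. In the series
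$$
\Xi=\lambda_2^{-1}\sum_{p\ge0}(\mathrm{Id}-S_k/\lambda_2)^p,
$$
the $p$th power has bandwidth at most $p\ell_n$ and norm at most $(1-\lambda_1/\lambda_2)^p$. So the absolute row sums of $\Xi$ are at most $C\ell_n$. The same bound holds for $\partial_\sigma^jS_k$. It follows that the absolute row sums of $\partial_\sigma^j\Xi$ are at most $n^{o(1)}$.

The conditional law of $Z_k$ has variance $1/\Xi_{kk}$ and mean $-\sum_{i<k}\Xi_{ki}Z_i/\Xi_{kk}$. Moreover, $\Xi_{kk}$ is bounded below and has bounded derivatives. This proves the bounds for $m_k$ and $v_k$.

If $\hat v_k>0$, then $(\hat m_k,\hat v_k)$ is the value that $(m_{k+1},v_{k+1})$ would take if the other component were observed at once. The same argument therefore bounds $x_k$ and $y_k$. ∎

### 3.2. Estimates for transition densities

Let $q(\xi;\varepsilon,t,x,\sigma)$ be the density of $(Y^{(\sigma)}_{t+\varepsilon^2}-x)/\varepsilon$ given $Y^{(\sigma)}_t=x$. The next lemma follows from the small-time expansion of Watanabe [20].

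**Lemma 3.2.** *For each $M>0$ there are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $|\xi|^2\le M\log(1/\varepsilon)$, then*
$$
\log q(\xi;\varepsilon,t,x,\sigma)-\log\varphi(\xi;c(t,x,\sigma))
$$
*and its derivatives in $(\xi,x,\sigma)$ of order at most two are bounded by $C\varepsilon\log^C(1/\varepsilon)$.*

*Proof.* The function $q$ is the density of $F_1$, where $F_0=0$ and
$$
dF_r=\varepsilon\mu(t+\varepsilon^2r,x+\varepsilon F_r,\sigma)\,dr+b(t+\varepsilon^2r,x+\varepsilon F_r,\sigma)\,dW_r.
$$
We use two standard consequences of [A1]; see [20] and [12, Chapter 2]. First, $F_1$ is a smooth function of $(\varepsilon,x,\sigma)\in[0,1]\times\mathbb R^2\times\Lambda$, and each of its derivatives is uniformly bounded in every Malliavin–Sobolev norm. Second, the inverse of its Malliavin covariance has uniformly bounded moments of all orders.

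Integration by parts then shows that every parameter derivative of the characteristic function of $F_1$ decays faster than any power, uniformly. Thus $q$ is smooth in $(\xi,\varepsilon,x,\sigma)$ with bounded derivatives. For any $J$, Taylor's formula gives
$$
q=\sum_{j<J}\varepsilon^jq_j+O(\varepsilon^J),
$$
where the remainder is bounded in the $C^2$ norm in $(\xi,x,\sigma)$, and $q_0=\varphi(\xi;c)$.

At $\varepsilon=0$ we have $F_1=bW_1$. The $\varepsilon$-derivatives of $F_1$ at $0$ are linear combinations of iterated integrals of $W$ and time, with smooth bounded coefficients. The conditional expectation, given $W_1$, of a product of such integrals is a polynomial in $W_1$. Differentiating the characteristic function and inverting, we see that $q_j/q_0$ is a polynomial in $\xi$ whose coefficients are bounded together with their derivatives.

In the stated region, $q_0\ge C^{-1}\varepsilon^{CM}$. Taking $J$ large, we find that $q/q_0-1$ and its first two derivatives are $O(\varepsilon\log^C(1/\varepsilon))$. The result follows on taking logarithms. ∎

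We now modify the tails of the transition densities. Let $a_n=M_0\sqrt{\log n}$. By the exponential martingale inequality, we can choose $M_0$ so that both $q$ and $\varphi(\cdot\,;c)$ give mass at most $n^{-3}$ to $\{|\xi|>a_n\}$. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. For $k\in\mathcal D$, set
$$
r_k(\xi,\omega,\sigma)=\chi\Big(\frac{\xi}{a_n}\Big)\chi\Big(\frac{\omega}{\ell_n^{3/2}a_n}\Big)\log\frac{q(\xi;\sqrt{\Delta_k},t_{k-1},\bar Y_{k-1}+n^{-1/2}\omega,\sigma)}{\varphi(\xi;c_k(\sigma))},
$$
$$
R_k(\xi,\omega,\sigma)=r_k(\xi,\omega,\sigma)-\log\Big(1+\int\big(e^{r_k(\xi',\omega,\sigma)}-1\big)\varphi(\xi';c_k(\sigma))\,d\xi'\Big).
$$
Since $\sqrt{\Delta_k}\le\epsilon_n$, Lemma 3.2 applies on the support of the cutoffs. On this support we also have $n^{-1/2}|\omega|\le\epsilon_n$. Consequently,
$$
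\sup_{\xi,\omega,\sigma}|\partial_{(\xi,\omega,\sigma)}^jR_k|\le\epsilon_n\qquad(j=0,1,2).\tag{3.4}
$$
Let $\tilde P_{\sigma,n}$ be the law of the data when $\xi_k$ has conditional density $\varphi(\xi;c_k(\sigma))\exp R_k(\xi,\omega_k,\sigma)$.

**Lemma 3.3.** *Uniformly in $\sigma$,*
$$
\|P_{\sigma,n}-\tilde P_{\sigma,n}\|_{TV}\le Cn^{-2},\qquad \Big|\log\frac{d\tilde P_{\sigma,n}}{dQ_{\sigma,n}}\Big|\le n\epsilon_n.
$$

*Proof.* Couple the true and modified chains step by step. Suppose they agree before step $k$, and that $|\xi_j|\le a_n$ for all $j<k$. By (3.1), the cutoff in $\omega$ equals $1$. So $\varphi e^{r_k}$ equals $q$ on $\{|\xi|\le a_n\}$, and is at most $2\varphi$ elsewhere. The next increments can therefore be made equal, and at most $a_n$ in norm, except with probability $Cn^{-3}$. Summing over at most $Cn$ steps proves the first bound. The second follows from $|\sum_kR_k|\le n\epsilon_n$. ∎

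### 3.3. A law of large numbers

The next lemma allows us to treat the innovations as Gaussian under the true law.

**Lemma 3.4.** *Let $f_k(\cdot)$ be $\mathcal G_{k-1}$-measurable random functions with $|f_k(z)|\le n^{o(1)}\bar Z_{k-1}^2(1+z^2)$. Then, under $P$,*
$$
\sum_{k=1}^N\Big(f_k(\zeta_k)-\int f_k(z)\varphi(z;1)\,dz\Big)=o_p(n).
$$

*Proof.* Let $L_n=1+(\ell_n+1)^{1/2}a_n$. If all $|\xi_k|\le a_n$, then $\bar Z_N\le L_n$. Hence $P(\bar Z_N>L_n)\to0$.

Let $d_k$ be the $k$th summand multiplied by the indicator of $\{k\le N,\ \bar Z_{k-1}\le L_n\}$. Under $Q$, the $d_k$ are martingale differences, and $|d_k|\le B_n(1+\zeta_k^2)$ with $B_n=n^{o(1)}$. Thus
$$
E_Q[\exp(\lambda d_k)\mid\mathcal G_{k-1}]\le\exp(C\lambda^2B_n^2)\qquad\text{for }|\lambda|B_n\le1/4.
$$
Taking $\lambda=\pm n^{-1/4}$ gives, for each $\delta>0$,
$$
Q\Big(\Big|\sum_kd_k\Big|>\delta n\Big)\le2\exp\big(-\delta n^{3/4}+Cn^{1/2}B_n^2\big).
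$$
This tends to zero even after multiplication by $\exp(n\epsilon_n)$. Lemma 3.3 completes the proof. ∎

## 4. The proof of the LAMN property

Write $\Psi_n(\sigma)=\log(d\tilde P_{\sigma,n}/dQ_{\sigma,n})$. Then $\tilde H_n=H_n+\Psi_n$ is a log-likelihood for the modified model. The following estimate holds for every data set, so it does not matter how the times were chosen.

**Proposition 4.1.** *For all $\sigma\in\Lambda$, we have $|\partial_\sigma^2\Psi_n(\sigma)|\le\epsilon_n(n+|Z|^2)$.*

*Proof.* Fix the data. Let the columns of $O$ be an orthonormal basis of $\ker A$. The law $N(0,\mathbf c(\sigma))$, conditioned on $A\xi=Z$, is the law of
$$
\xi(w,\sigma)=\mathbf cA^\star S^{-1}Z+O(O^\star\mathbf c^{-1}O)^{-1/2}w,
$$
where $w$ is a standard normal vector of dimension at most $Cn$. Both coefficient matrices and their $\sigma$-derivatives have bounded operator norms. For the inverse square root, this follows from the formula $M^{-1/2}=\pi^{-1}\int_0^\infty(M+\lambda)^{-1}\lambda^{-1/2}d\lambda$.

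Put $\omega(w,\sigma)=A'\xi(w,\sigma)$. By Section 3.1,
$$
\Psi_n(\sigma)=\log\int e^{F(w,\sigma)}\varphi(w;\mathrm{Id})\,dw,\qquad F(w,\sigma)=\sum_{k\in\mathcal D}R_k\big(\xi_k(w,\sigma),\omega_k(w,\sigma),\sigma\big).
$$
Regard $R=\sum_kR_k$ as a function of $(\xi,\omega)$. By (3.4), its Hessian is block diagonal with norm at most $\epsilon_n$. The gradients of $R$ and $\partial_\sigma R$ have length at most $\epsilon_n\sqrt n$, and $|\partial_\sigma^2R|\le\epsilon_nn$.

By (3.1), the first two $\sigma$-derivatives of $(\xi,\omega)(w,\sigma)$ have length at most $n^{o(1)}(|Z|+|w|)$. The chain rule therefore gives
$$
\|\partial_w^2F\|\le\epsilon_n,\qquad|\partial_wF|\le\epsilon_n\sqrt n,\qquad|\partial_\sigma^2F|+|\partial_w\partial_\sigma F|^2\le\epsilon_n(n+|Z|^2+|w|^2).
$$

Let $\nu$ be the probability measure with density proportional to $\exp(F-|w|^2/2)$. Integration by parts gives $E_\nu|w|^2=\dim w+E_\nu[w^\star\partial_wF]$, and hence $E_\nu|w|^2\le Cn$.

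The Hessian of $|w|^2/2-F$ is at least $\frac12\mathrm{Id}$. For such a measure, the Brascamp–Lieb inequality [2, Theorem 4.1] gives $\operatorname{Var}_\nu f\le2E_\nu|\partial_wf|^2$. The result now follows from the identity
$$
\partial_\sigma^2\Psi_n=E_\nu[\partial_\sigma^2F]+\operatorname{Cov}_\nu(\partial_\sigma F).\qquad∎
$$

*Proof of Theorem 2.1.* Put $\sigma_u=\sigma_*+n^{-1/2}u$,
$$
\mathcal S_n=n^{-1/2}\partial_\sigma\tilde H_n(\sigma_*),\qquad L_n(u)=\frac{d\tilde P_{\sigma_u,n}}{d\tilde P_{\sigma_*,n}}.
$$

*Step 1: the expansion.* Proposition 4.1 and the bound on $\partial_\sigma^3H_n$ give, for fixed $u$,
$$
\log L_n(u)=u^\star\mathcal S_n+\frac1{2n}u^\star\partial_\sigma^2H_n(\sigma_*)u+O\big(\epsilon_n(1+|Z|^2/n)\big).\tag{4.1}
$$
Up to a term free of $\sigma$, we have $H_n=\sum_k\log\varphi(X_k-m_k;v_k)$. The negative Hessian of the $k$th term at $\sigma_*$ is a quadratic polynomial in $\zeta_k$ whose Gaussian mean is $\mathcal I_k$. By Lemma 3.1, its coefficients are at most $n^{o(1)}\bar Z_{k-1}^2$. Lemma 3.4 therefore yields
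$$
-n^{-1}\partial_\sigma^2H_n(\sigma_*)=\Gamma_n+o_p(1).\tag{4.2}
$$

*Step 2: tightness.* For the diffusion, $E|\xi|^2\le Cn$ uniformly in $\sigma$. By (3.1) and Lemma 3.3, both $|Z|^2/n$ and $n^{-1}\partial_\sigma^2H_n(\sigma_*)$ are tight under $\tilde P_{\sigma_u,n}$, for each $u$.

Under this measure, $L_n(u+h)/L_n(u)$ has mean one, so it is bounded in probability. By (4.1), $h^\star\mathcal S_n$ is then bounded above in probability for every $h$. Hence $\mathcal S_n$ and $\log L_n(u)$ are tight under $\tilde P_{\sigma_u,n}$. Tightness of $L_n(u)$ under $\tilde P_{\sigma_u,n}$ means that $L_n(u)$ is uniformly integrable under $\tilde P_{\sigma_*,n}$.

The case $u=0$ shows that $\mathcal S_n$, and hence every $\log L_n(u)$, is tight at $\sigma_*$. By Lemma 3.3, the true likelihood ratio differs from $L_n(u)$ by $o_p(1)$. Together with (4.1) and (4.2), this proves (1.2).

*Step 3: the limit law.* Assume [A3]. Then $\Gamma$ is a measurable function of $(U,Y)$. Let $Y^n$ be the linear interpolation of the observations, with each component held constant after its last observation. By [A2] and the continuity of $Y^{(\sigma)}$ in $\sigma$, the law of $(U,Y^n)$ under $\tilde P_{\sigma_u,n}$ converges to that of $(U,Y)$, for every $u$.

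Take a subsequence along which $(\mathcal S_n,U,Y,\Gamma)$ converges in law to some $(\mathcal S,U,Y,\Gamma)$. For bounded continuous $f$, uniform integrability gives
$$
E\big[f(U,Y)e^{u^\star\mathcal S-u^\star\Gamma u/2}\big]=\lim\int f(U,Y^n)\,d\tilde P_{\sigma_u,n}=E[f(U,Y)].
$$
Thus $E[e^{u^\star\mathcal S}\mid U,Y]=e^{u^\star\Gamma u/2}$ for all $u$, so the conditional law of $\mathcal S$ is $N(0,\Gamma)$. This limit is the same for every subsequence. Since $\mathcal S_n$ is a function of $(U,Y)$, stable convergence follows. ∎

## 5. The proof of optimality

### 5.1. The upper bound

Fix $u\in\mathbb R^d$ and put
$$
J_k=(u^\star x_k)^2+\tfrac12(u^\star y_k)^2,\qquad g_k=\big(g(\rho)(u^\star\partial_\sigma\rho)^2\big)(t_{k-1},\bar Y_{k-1},\sigma_*).
$$
The quantity $J_k$ is the information that would be gained by observing the unknown component at once. If an observation costs $g_k$, this option is worth $(J_k-g_k)^+$. The next proposition says that no step earns more than its cost, once the change in the value of the option is counted.

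**Proposition 5.1.** *Assume [C]. For every scheme, on $\{k\le N\}$,*
$$
u^\star\mathcal I_ku+E_Q\big[(J_k-g_k)^+\mid\mathcal G_{k-1}\big]\le g_k+(J_{k-1}-g_k)^+.\tag{5.1}
$$

*Proof.* Write $I=u^\star\mathcal I_ku$, $x=u^\star x_{k-1}$, $y=u^\star y_{k-1}$ and $J=J_{k-1}$. Let $x',y',J'$ be the corresponding quantities after step $k$, and write $\zeta=\zeta_k$. If $\Delta_k=0$, then $I=J$ and $J'=0$, so (5.1) holds. We assume from now on that $\Delta_k>0$.

These quantities do not change when the components are multiplied by constants free of $\sigma$. By [C], we may therefore assume $c_k^{11}=c_k^{22}=1$. Put
$$
\tau=\frac\rho{\sqrt{1-\rho^2}},\qquad a=\frac{u^\star\partial_\sigma\rho}{\sqrt{1-\rho^2}},
$$
so that $\kappa=2\tau^2$ and $g_k=\gamma a^2$.

For a repeat, let $s=1-\hat v_{k-1}/\hat v_k$. Differentiating (3.2) gives
$$
I=0,\qquad x'=\sqrt{1-s}\,x+\sqrt s\,a\zeta,\qquad y'=(1-s)y-2s\tau a.\tag{5.2}
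$$
For a switch, let $r=\hat v_{k-1}/v_k$, $z=\tau^2r$ and $s=(1-r)/(1+z)$. Then $\hat v_k=\Delta_k(1-\rho^2)(1+z)$, and differentiating (3.3) gives
$$
I=rx^2+\tfrac12r^2y^2,\qquad x'=\sqrt s\,\big\{(a-\tau ry)\zeta-\tau\sqrt r\,x\big\},\qquad y'=s(zy-2\tau a).\tag{5.3}
$$
In both cases $0<s\le1$. We shall prove that
$$
I+E(J'-\gamma a^2)^+\le(1-s)J+s\gamma a^2.\tag{5.4}
$$
This implies (5.1), whose right side equals $\max(J,\gamma a^2)$.

Both sides of (5.4) are continuous in $(x,y,a,\tau)$ and homogeneous of degree two in $(x,y,a)$. So we may assume $a=1$ and $\tau\neq0$. Put
$$
D=E[x'^2],\qquad B=y'^2/2.
$$
Since $x'$ is Gaussian and $y'$ does not depend on $\zeta$, Lemma A.1 gives
$$
E(J'-\gamma)^+\le\Phi(D,B):=E(D\zeta^2+B-\gamma)^+.
$$

*The repeat.* Here $D=(1-s)x^2+s$ and $B\le(1-s)y^2/2+s\kappa$. The function $\Phi$ is convex and nondecreasing in both variables. Hence
$$
\Phi(D,B)\le(1-s)\Phi(x^2,y^2/2)+s\Phi(1,\kappa)\le(1-s)J+s\gamma,
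$$
where we used $\Phi(1,\kappa)=\gamma$, which is (1.4).

*The switch.* Write $y=-2\tau\eta$. Then $J=x^2+\kappa\eta^2$ and
$$
I=rx^2+\kappa r^2\eta^2,\qquad D=s(1+2z\eta)^2+szx^2,\qquad B=\kappa s^2(1+z\eta)^2.
$$
Using $r+sz=1-s$ and $2z=\kappa r$, we obtain
$$
I+D+B=(1-s)x^2+s+\kappa\{(1-s)\eta+s\}^2.
$$
Put $B_1=B+\kappa s(1-s)(1-\eta)^2$. The last identity becomes
$$
I+D+B_1=(1-s)J+s(1+\kappa).\tag{5.5}
$$
Since $I\le rJ\le(1-s)J$, it follows that $D+B_1\ge s(1+\kappa)$.

We claim also that $B_1\ge\kappa s^2$. For $\eta\ge0$, this already holds for $B$. For $\eta<0$,
$$
\frac{B_1}{\kappa s}=s(1+z\eta)^2+(1-s)(1-\eta)^2\ge s(1+2z\eta)+(1-s)(1-2\eta)=1-2r\eta\ge1,
$$
which proves the claim.

Lemma A.2 now applies to $(D,B_1)$ and yields
$$
\Phi(D,B)\le\Phi(D,B_1)=D+B_1-E\min(D\zeta^2+B_1,\gamma)\le D+B_1-s(1+\kappa-\gamma).
$$
Adding $I$ and using (5.5) gives (5.4). ∎

*Proof of Theorem 2.2.* Let $h_k=(J_k-g_k)^+$, with $h_0=0$. Summing (5.1) and using $h_N\ge0$, we get
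$$
\sum_{k=1}^Nu^\star\mathcal I_ku\le\sum_{k=1}^Ng_k+\sum_{k=2}^N|g_k-g_{k-1}|+\sum_{k=1}^N\big(h_k-E_Q[h_k\mid\mathcal G_{k-1}]\big).\tag{5.6}
$$
By (5.2) and (5.3), $h_k$ is a $\mathcal G_{k-1}$-measurable function of $\zeta_k$, and
$$
0\le h_k\le J_k\le C(1+J_{k-1})(1+\zeta_k^2).\tag{5.7}
$$

In part 1, the Gaussian model is the true model, and $g_k=g(\rho)$ for $u=1$. By (5.7) and induction, each $h_k$ is integrable. Taking expectations in (5.6) gives $E\sum_k\mathcal I_k\le g(\rho)E[N]$. The left side is the Fisher information, because the score is a sum of martingale differences with conditional variances $\mathcal I_k$.

In part 2, the last sum in (5.6) is $o_p(n)$ by (5.7) and Lemmas 3.1 and 3.4. By [A2] and the continuity of $Y$, both
$$
\max_k|g_k-g_{k-1}|\quad\text{and}\quad\max_k\big|g_k-g(\rho_{t_k})(u^\star\partial_\sigma\rho_{t_k})^2\big|
$$
tend to zero a.s. Since $N\le Cn$, the result follows. ∎

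### 5.2. The threshold scheme

*Proof of Theorem 2.3.* Let $\mathcal K=\{k\le N:l_k=1\}$. In a term with index $k$, coefficients are evaluated at $(t_{k-1},\bar Y_{k-1},\sigma_*)$ unless stated otherwise.

*Step 1: the information in one step.* Every $k\in\mathcal K$ is a repeat, with $\zeta_k=Z_k/\sqrt{c_k^{11}}$. By (3.2),
$$
\mathcal I_k=\tfrac12\alpha_1^{\otimes2},\qquad x_k=\sqrt{1-s}\,x_{k-1}+\sqrt s\,\alpha_2\zeta_k,\qquad y_k=(1-s)y_{k-1}+s\alpha_3,
$$
where $1-s=\hat v_{k-1}/\hat v_k$. The waiting times in a cycle grow by the factor $K$, so $1-s\le C/K$. Hence
$$
|y_k-\alpha_3|\le C/K,\qquad|x_k-\alpha_2\zeta_k|^2\le CK^{-1}(|x_{k-1}|^2+\zeta_k^2).
$$
For $k\notin\mathcal K$ we have $x_k=0$, and Lemma 3.4 gives $\sum_k\zeta_k^2=O_p(n)$. Summing the last inequality, we obtain first $\sum_k|x_k|^2=O_p(n)$ and then
$$
\sum_{k\in\mathcal K}|x_k-\alpha_2\zeta_k|^2=o_p(n).
$$
If $Y^2$ is observed after step $k\in\mathcal K$, then $\mathcal I_{k+1}=x_k^{\otimes2}+\frac12y_k^{\otimes2}$.

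*Step 2: averaging.* Call $k\in\mathcal K$ *forced* if it is the $K$th step of a cycle or lies at the end of a block. This property is $\mathcal G_{k-1}$-measurable, and there are $O(n/K)$ forced indices. By Lemma 3.4, the sum of $1+\zeta_k^2$ over them is $o_p(n)$.

After any other $k\in\mathcal K$, the component $Y^2$ is observed exactly when
$$
\zeta_k^2\ge\theta_k:=\hat c^{11}\theta(\hat\rho)/c_k^{11},
$$
and $\theta_k$ is $\mathcal G_{k-1}$-measurable. Step 1 and Lemma 3.4 give
$$
\begin{aligned}
n\Gamma_n&=\sum_{k\in\mathcal K}\Big\{\tfrac12\alpha_1^{\otimes2}+\big(\zeta_k^2\alpha_2^{\otimes2}+\tfrac12\alpha_3^{\otimes2}\big)1_{\{\zeta_k^2\ge\theta_k\}}\Big\}+o_p(n)\\
&=\sum_{k\in\mathcal K}\Big\{\tfrac12\alpha_1^{\otimes2}+p_1(\theta_k)\alpha_2^{\otimes2}+\tfrac12p_0(\theta_k)\alpha_3^{\otimes2}\Big\}+o_p(n).
\end{aligned}\tag{5.8}
$$
In the same way, for any bounded continuous $f$,
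$$
\sum_{k=1}^Nf(t_k,Y_{t_k})=\sum_{k\in\mathcal K}f(t_{k-1},\bar Y_{k-1})\big(1+p_0(\theta_k)\big)+o_p(n).\tag{5.9}
$$

*Step 3: the thresholds.* Given the past of the diffusion, a closing increment $\xi_k$ has a bounded fourth moment, and $\xi_k^{\otimes2}$ has mean $c(t_{k-1},Y_{t_{k-1}},\sigma_*)+O(\sqrt{\Delta_k})$. The $\lceil\sqrt n\rceil$ blocks used for $\hat c$ cover a time interval whose length tends to zero. Therefore
$$
E|\hat c-c(t,Y_t,\sigma_*)|\to0,
$$
where $t$ is the start of the current block. The convergence is uniform over all blocks after the first $\lceil\sqrt n\rceil$, and those initial blocks contain $o(n)$ observations.

Since $p_0$ and $p_1$ are bounded and continuous, we may replace $\theta_k$ by $\theta(\rho)$ in (5.8) and (5.9), at a cost of $o_p(n)$. Now take $f$ to be the integrand in (2.2). The two right sides then agree, and (2.1) gives
$$
\Gamma_n=\frac1n\sum_{k=1}^Nf(t_k,Y_{t_k})+o_p(1)\to\int_0^Tf(t,Y_t)\,dt.\qquad∎
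$$

*Proof of Corollary 2.1.* The bound $\Gamma\le\Gamma_{\rm opt}$ follows from (2.1) and Theorem 2.2, applied to all rational $u$.

Under [C], we have
$$
\alpha_1=0,\qquad\alpha_2=\frac{\partial_\sigma\rho}{\sqrt{1-\rho^2}},\qquad\tfrac12\alpha_3^{\otimes2}=\kappa\,\alpha_2^{\otimes2}.
$$
The integrand in (2.2) is thus $(p_1+\kappa p_0)(1+p_0)^{-1}\alpha_2^{\otimes2}$. At $\theta=\theta_*$, equation (1.4) reads $\gamma=p_1+(\kappa-\gamma)p_0$. So the integrand equals $\gamma\alpha_2^{\otimes2}=g(\rho)(\partial_\sigma\rho)^{\otimes2}$.

For a synchronous scheme, (3.2) gives $\mathcal I_{2j-1}=0$ and $\mathcal I_{2j}=(\zeta_{2j-1}^2+\kappa)\alpha_2^{\otimes2}$, with the coefficients of step $2j-1$. Lemma 3.4 and (2.1) give the stated value of $\Gamma$. The last assertion follows from (1.5). ∎

*Proof of Corollary 2.2.* Use the local coordinates $\sigma=(\log c^{11},\,c^{12}/c^{11},\,\log c')$. For a constant threshold $\theta$, formula (2.2) becomes
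$$
\Gamma=\frac T{1+p_0}\operatorname{diag}\Big(\frac12,\ \frac{p_1c^{11}}{c'},\ \frac{p_0}2\Big).
$$
It is enough to consider $\tau=\rho/\sqrt{1-\rho^2}$, which equals $\sigma_2\exp((\sigma_1-\sigma_3)/2)$. Its variance bound is
$$
(\partial_\sigma\tau)^\star\Gamma^{-1}\partial_\sigma\tau=\frac1T\Big\{\frac{1+p_0}{p_1}+\tau^2\Big(2+\frac{(1-p_0)^2}{2p_0}\Big)\Big\}.
$$
The synchronous value, obtained at $\theta=0$, is $(2+2\tau^2)/T$. Since $0\le1-p_1\le\theta(1-p_0)$, the bound equals
$$
\frac{2+2\tau^2-(1-p_0)(1+o(1))}{T}\qquad\text{as }\theta\downarrow0,
$$
which is strictly smaller for small $\theta>0$. ∎

## Appendix

The first lemma is an instance of the crossing criterion for convex order [11].

**Lemma A.1.** *Let $V\sim N(m,v)$ and $D=m^2+v$. Then $E(V^2-t)^+\le E(D\zeta^2-t)^+$ for all $t\in\mathbb R$.*

*Proof.* By continuity, we may assume $m\neq0$ and $v>0$. Let $f_1$ and $f_0$ be the densities of $V^2$ and $D\zeta^2$. Up to a constant factor,
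$$
\frac{f_1(w)}{f_0(w)}=\exp\Big\{-\frac w2\Big(\frac1v-\frac1D\Big)\Big\}\cosh\frac{m\sqrt w}v.
$$
This ratio is log-concave, because $\tanh(x)/x$ decreases on $(0,\infty)$. It also tends to zero at infinity. Hence $\{f_1>f_0\}$ is a bounded interval.

Let $L$ be the affine function that agrees with $(w-t)^+$ at the endpoints of this interval. By convexity, $\{(w-t)^+-L(w)\}(f_1-f_0)(w)\le0$ for all $w>0$. The two densities have the same mean, so $\int L(f_1-f_0)=0$. Integration gives the result. ∎

**Lemma A.2.** *Let $\kappa>0$, let $\gamma$ be given by (1.4), and let $0<s\le1$. If $D\ge0$, $B\ge\kappa s^2$ and $D+B\ge s(1+\kappa)$, then*
$$
E\min(D\zeta^2+B,\gamma)\ge s(1+\kappa-\gamma).
$$

*Proof.* The left side is nondecreasing in $D$. It is also nondecreasing when $B$ increases with $D+B$ fixed, because $E[1-\zeta^2;\zeta^2<w]\ge0$ for every $w$. So it suffices to treat $B=\kappa s^2$ and $D=s(1+\kappa-\kappa s)$. The assertion then reads
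$$
\psi(s):=E\big((1+\kappa-\kappa s)\zeta^2+\kappa s-\gamma/s\big)^+\le\gamma.
$$
Since $\psi(1)=\gamma$, it is enough to show that $\psi'\ge0$ on $(0,1)$. Put
$$
\lambda=\frac\gamma{\kappa s^2},\qquad w=\frac{\kappa s(\lambda-1)}{1+\kappa-\kappa s}.
$$
Then
$$
\psi'(s)=\kappa\,E\big[\lambda-(\zeta^2-1);\ \zeta^2>w\big].
$$
This is positive if $w\le0$.

Suppose $w>0$, and let $H=E[\zeta^2-1\mid\zeta^2>w]$. We must show $H\le\lambda$. Integration by parts gives $H=\sqrt w\,E[\zeta\mid\zeta>\sqrt w]$. By the Cauchy–Schwarz inequality, $H^2\le w(1+H)$; this is Birnbaum's bound [1] for the Mills ratio. The function $x^2/(1+x)$ increases on $(0,\infty)$, so it suffices to show $w\le\lambda^2/(1+\lambda)$. This is equivalent to
$$
\lambda^2(2\kappa s-1-\kappa)\le\kappa s.\tag{A.1}
$$

If $\kappa\le1$, the left side of (A.1) is nonpositive.

If $\kappa>1$, then $1+\kappa=2\gamma=2\kappa s^2\lambda$. With $t=s\lambda$, inequality (A.1) becomes $2\lambda^2(1-t)\le1$. Moreover, $t^2/\lambda=\gamma/\kappa>1/2$, so $\lambda<2t^2$. Therefore
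$$
2\lambda^2(1-t)\le8t^4(1-t)^+\le\frac{8\cdot4^4}{5^5}<1.\qquad∎
$$
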